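\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathrm{n}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Stratified multi-marginal optimal transport with tilted layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu_1,\ldots,\mu_N$ be probability measures on $\R^{n+1}$, all of which may charge hypersurfaces. We study uniqueness for
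\[
\inf\Big\{\int\sum_{i<j}|x_i-x_j|^2\,d\lambda\ :\ \lambda\in\Pi(\mu_1,\ldots,\mu_N)\Big\},
\]
or equivalently for the Wasserstein barycenter. Ahmadpoor and Moameni proved a uniqueness theorem for three marginals whose layers are all parallel. We determine how far the layers can be tilted. Suppose that $\mu_i$ has densities on finitely many hyperplanes with unit normal $\n_i$, and let $a,b,c$ be the three inner products of $\n_1,\n_2,\n_3$. The optimal plan is unique for all such marginals if and only if
\[
a^2+b^2+c^2+2abc\geq1,
\]
with one exception: uniqueness fails when two normals are parallel and orthogonal to the third. Thus the threshold is reached when the three dihedral angles add up to $\pi$. For $N$ marginals on curved hypersurfaces, we prove uniqueness when every $N$-tuple of normals makes acute angles $\theta_i$ with some direction, with $\sum\sin^2\theta_i<1$. The constant $1$ is optimal. We also give an exact criterion for $N$ marginals on linear subspaces of arbitrary dimensions. Finally, we show that the uniqueness theorem of Gangbo and McCann for boundaries of strictly convex bodies fails for every $N\geq3$.
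\end{abstract}

\section{Introduction}

Given compactly supported Borel probability measures $\mu_1,\ldots,\mu_N$ on $\R^{n+1}$, with $n\geq1$ and $N\geq2$, let $\Pi(\mu_1,\ldots,\mu_N)$ be the set of their couplings. The quadratic multi-marginal Monge--Kantorovich problem is
\begin{equation}\tag{MKP}\label{MKP}
\inf\Big\{\int\sum_{i<j}|x_i-x_j|^2\,d\lambda\ :\ \lambda\in\Pi(\mu_1,\ldots,\mu_N)\Big\}.
\end{equation}
Gangbo and \'Swi\c{e}ch \cite{GS} showed that the solution is unique, and induced by maps, if the marginals vanish on $n$-dimensional sets. Agueh and Carlier \cite{AC} related \eqref{MKP} to Wasserstein barycenters, for whose uniqueness one such marginal is enough. Surface measures are the first case left out.

For two surface measures, Gangbo and McCann \cite{GM} found that the optimal plan can split mass and still be unique, provided one of the surfaces bounds a strictly convex body. General two-marginal criteria were later given in \cite{AKM,MR}. Ahmadpoor and Moameni \cite{AM} replaced convexity by a layered structure. Two of their theorems are our starting point. For two marginals, the first on a hyperplane and the second on several hyperplanes, the plan is unique as long as no layer of the second is orthogonal to the first \cite[Theorem 3.2]{AM}. For three marginals, on $1$, $K$ and $L$ layers, the plan is unique if \emph{all} the layers are parallel \cite[Theorem 4.1]{AM}.

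This raises a question. \emph{With three or more marginals, how far can the layers of different marginals be tilted against one another before uniqueness is lost?}

For three marginals we answer it completely in Theorem \ref{TH-THREE}. Let each $\mu_i$ have any finite number of layers with normal $\n_i$, and possibly a full-dimensional part. Uniqueness always holds if the three dihedral angles add up to less than $\pi$. If they add up to more than $\pi$, it fails even for smooth densities on single layers. The theorem also decides the case of equality. For example, for three families of lines parallel to the sides of a triangle, uniqueness always holds exactly when the triangle is not acute. Pairwise non-orthogonality is therefore not enough.

For any number of marginals the relevant quantity is
\begin{equation}\label{LAMBDA}
\Lambda=\Lambda(\n_1,\ldots,\n_N)=\max_{|e|=1}\sum_{i=1}^N\ip{e}{\n_i}^2,
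\end{equation}
the largest eigenvalue of the Gram matrix of the normals. Theorem \ref{TH-CURVED} gives uniqueness on compact curved hypersurfaces when $\Lambda>N-1$ at every tuple of points and the orientations are consistent. For $N=2$ this inequality is non-orthogonality. We deduce that the normals of $N\leq n+1$ marginals may deviate from a common direction by any angle below $\arcsin(1/\sqrt N)$, and that this bound is sharp. For $N>n+1$ the critical angle has order $n^{-1/2}$, uniformly in $N$. One might hope that strict convexity could replace such angle conditions, as it does for two marginals. Theorem \ref{TH-CONVEX} shows that it cannot.

The closest earlier work besides \cite{AM} is that of Pass. If each marginal lies on a single hyperplane, the cost is bilinear in linear coordinates, and \cite{P1} gives sufficient conditions for a unique Monge solution. For three single hyperplanes with $\Lambda>2$, we regard uniqueness as essentially contained there. Non-uniqueness for repulsive costs, which covers three lines forming an acute triangle, appears in \cite{P2}. Multi-marginal plans on several graphs are studied in \cite{MP,AM2}, and it is known that barycenters of singular Gaussians need not be unique \cite{Pey}. The barycenters of measures on different subspaces in \cite{DGS} solve another problem, in which the unknown measure is first projected.

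The three-marginal proof in \cite{AM} reduces the number of marginals one at a time. We compare $N+1$ points of the contact set at once, near the highest point of the difference of two optimal plans. Our results have two limitations. For $N\geq4$ and several layers, we obtain sharp constants but not a necessary and sufficient condition. Also, the layers of one marginal may not cross, whereas the two-marginal theorem of \cite{AM} allows this for the target.

Section \ref{S2} collects the duality facts and proves a uniqueness criterion. Section \ref{S3} treats curved strata. Section \ref{S4} treats flat layers and proves the converse statements. Section \ref{S5} contains the applications, and two technical lemmas are proved in Section \ref{S6}.

\section{Preliminaries}\label{S2}

For $x=(x_1,\ldots,x_N)\in(\R^{n+1})^N$ and $A\subseteq\{1,\ldots,N\}$, write
\[
s(x)=\sum_{i=1}^Nx_i,\qquad x_A=\sum_{i\in A}x_i .
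\]
Let $\one_Ax$ be the tuple obtained by replacing the entries outside $A$ with $0$, and put $\one_j=\one_{\{j\}}$. Since $\sum_{i<j}|x_i-x_j|^2=N\sum_i|x_i|^2-|s(x)|^2$, solving \eqref{MKP} amounts to maximizing $\int\frac12|s|^2d\lambda$. We call a probability measure \emph{optimal} if it solves \eqref{MKP} for its own marginals. We use the standard duality theorem in the following form \cite{K,GS}.

\begin{lemma}\label{L-DUAL}
Let $C_i$ be a compact set carrying $\mu_i$, for $i=1,\ldots,N$. Then \eqref{MKP} has a solution. Moreover, there are Lipschitz functions $\varphi_i:C_i\to\R$ such that
\[
g(x):=\sum_{i=1}^N\varphi_i(x_i)-\tfrac12|s(x)|^2\geq0\quad\text{on }\ \prod_iC_i,
\]
and every solution is concentrated on the contact set $\cS=\{g=0\}$. Conversely, for any continuous $\varphi_i$ with $g\geq0$, every probability measure on $\{g=0\}$ is optimal.
\end{lemma}

\begin{definition}
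A tuple $p\in(\R^{n+1})^N$ is \emph{monotone} if $\ip{p_A}{p_{A^c}}\geq0$ for all $A$. A \emph{$k$-partner} of a tuple $x$ is a tuple $x'\neq x$ with $x'_k=x_k$.
\end{definition}

Real multiples and limits of monotone tuples are monotone. Taking $A=\{j\}$ and summing over $j$, we see that a monotone tuple satisfies
\begin{equation}\label{MONO}
|p_j|^2\leq\ip{p_j}{s(p)},\qquad\sum_j|p_j|^2\leq|s(p)|^2 .
\end{equation}
The next lemma is the usual $c$-monotonicity (see \cite{P2}) together with the first order condition.

\begin{lemma}\label{L-PAIR}
Let $x,\,x+p\in\cS$. Then for every $A$,
\begin{equation}\label{SWAP}
g(x+\one_Ap)+g(x+\one_{A^c}p)=\ip{p_A}{p_{A^c}} .
\end{equation}
In particular $p$ is monotone, and $s$ is injective on $\cS$. If $p_k=0$, and the restriction of $\varphi_k$ to a $C^1$ submanifold $M\subseteq C_k$ through $x_k$ is differentiable at $x_k$, then $s(p)\perp T_{x_k}M$.
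\end{lemma}

\begin{proof}
Subtract $g(x)+g(x+p)=0$ from the left side of \eqref{SWAP}. The potentials cancel, and expanding the four squares gives the right side. Injectivity follows from \eqref{MONO}. Finally, $g$ is minimal at $x$ and at $x+p$. So the gradient of $\varphi_k|_M$ at $x_k$ is the tangential part of both $s(x)$ and $s(x+p)$.
\end{proof}

The following fact is proved in Section \ref{S6}.

\begin{lemma}\label{L-PARTNER}
Let $\lambda\neq\lambda'$ have the same marginals, let $\sigma=\lambda-\lambda'$, and let $E$ be a Borel set of full $|\sigma|$-measure. Then $|\sigma|$-almost every $x$ has, for each $k$, a $k$-partner in $E$.
\end{lemma}

\begin{definition}
A \emph{stratum} is a non-empty compact subset $X$ of an embedded $C^1$ hypersurface $M\subseteq\R^{n+1}$ equipped with a continuous unit normal field. The hypersurface need not be connected. A compactly supported probability measure $\mu$ is \emph{stratified over $X$} if
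\[
\mu\ll\mathcal L^{n+1}+\mathcal H^n|_X .
\]
\end{definition}

Let $\mu_i$ be stratified over $X_i\subseteq M_i$, with normal field $\n_i$. Apply Lemma \ref{L-DUAL} with every $C_i$ equal to a closed ball $B$ whose interior contains the strata and the supports. By Rademacher's theorem there is a Borel set $D_i\subseteq\operatorname{int}B$ with $\mu_i(D_i)=1$ such that $\varphi_i$ is differentiable on $D_i\setminus X_i$ and $\varphi_i|_{M_i}$ is differentiable on $D_i\cap X_i$. Put
\[
\cS_0=\cS\cap\prod_i(D_i\cap X_i).
\]
If $x\in\cS_0$ has a $k$-partner $x'\in\cS$, then Lemma \ref{L-PAIR} gives
\begin{equation}\label{STEP}
s(x')-s(x)=t\,\n_k(x_k)\quad\text{for some }t\neq0 .
\end{equation}
We call $t$ the \emph{step} from $x$ to $x'$. A \emph{summit} is a point of $\cS_0$ which has, for every $k$, a $k$-partner in $\cS_0$ with negative step.

\begin{theorem}\label{TH-CRIT}
In this setting, \eqref{MKP} has a unique solution if the following conditions hold.
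\begin{enumerate}
\item There is a vector $e_0$ with $\ip{e_0}{\n_i}\geq1$ on $X_i$ for every $i$.
\item There is $\delta>0$ such that all steps between partners in $\cS_0$ satisfy $|t|\geq\delta$.
\item There is no summit.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma\neq0$ be the difference of two solutions. It is concentrated on $\cS\cap\prod D_i$. By Lemma \ref{L-PAIR}, a point of this set with $x_k\notin X_k$ has no $k$-partner in $\cS$. Hence $\sigma$ is concentrated on $\cS_0$, by Lemma \ref{L-PARTNER}.

Let $H(x)=\ip{e_0}{s(x)}$, let $h$ be its $|\sigma|$-essential supremum, and let $E=\cS_0\cap\{H\leq h\}$. By Lemma \ref{L-PARTNER}, some $x\in E$ with $H(x)>h-\delta$ has a $k$-partner $x^k\in E$ for every $k$. A positive step would give $H(x^k)\geq H(x)+\delta>h$. So all these steps are negative and $x$ is a summit, a contradiction.
\end{proof}

\section{Multi-marginal quadratic cost on curved strata}\label{S3}

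In this section we verify the conditions of Theorem \ref{TH-CRIT} under a pointwise assumption on the normals.

\begin{definition}
Unit vectors $\n_1,\ldots,\n_N\in\R^{n+1}$ are \emph{aligned} if they make angles $\theta_i\in[0,\pi/2)$ with some unit vector $e$, where
\begin{equation}\label{ALIGN}
\sum_{i=1}^N\sin^2\theta_i<1\qquad\text{or}\qquad\max_i\sin^2\theta_i\leq\frac1{9(n+1)} .
\end{equation}
\end{definition}

In both cases $\theta_i+\theta_j<\pi/2$ for $i\neq j$. Hence aligned vectors have positive inner products.

Given unit vectors $\n_j$ and weights $w_j>0$, a \emph{test tuple} is a monotone tuple $q$ such that $q_k=0$ and $s(q)=w_k\n_k$ for some $k$. Its \emph{excess} is
\[
\cE(q)=\sum_{j=1}^N\big(|q_j|^2+2w_j\ip{q_j}{\n_j}\big)-|s(q)|^2 .
\]
By Lemma \ref{L-EXCESS}, aligned vectors admit weights for which every test tuple has positive excess. A summit forces the opposite inequality.

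\begin{lemma}\label{L-SUMMIT}
Let $x$ be a summit, let $\n_j=\n_j(x_j)$, and let $w_j>0$ be any weights. Then some test tuple has $\cE(q)\leq0$. The inequality is strict if
\begin{equation}\label{ISOL}
g(y')>0\ \text{ whenever $y'\in B^N$ differs from some $y\in\cS_0$ in exactly one entry.}
\end{equation}
\end{lemma}

\begin{proof}
Let $x^j\in\cS_0$ be a $j$-partner of $x$ with step $t_j<0$. Choose $k$ minimizing $|t_j|/w_j$, and set
\[
\tau=\frac{t_k}{w_k}<0,\qquad r_j=\frac{\tau w_j}{t_j}\in(0,1],\qquad p=x^k-x,\qquad q=\frac p\tau .
\]
Then $q$ is a test tuple. Put $b_j=\varphi_j(x_j+p_j)-\varphi_j(x_j)-\ip{s(x)}{p_j}$. From $g(x)=g(x+p)=0$ we get $\sum_jb_j=\frac12|s(p)|^2$. Since $x$ and $x^j$ lie in $\cS$ and have the same $j$-th entry,
\begin{align*}
g(x+\one_jp)&=b_j-\tfrac12|p_j|^2,\\
g(x^j+\one_jp)&=b_j-\tfrac12|p_j|^2-t_j\ip{p_j}{\n_j}.
\end{align*}
Multiply these identities by $1-r_j$ and $r_j$ respectively, add them, and sum over $j$. As $r_jt_j=\tau w_j$, we obtain
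\[
\sum_{j}\Big[(1-r_j)\,g(x+\one_jp)+r_j\,g(x^j+\one_jp)\Big]=-\frac{\tau^2}2\,\cE(q).
\]
The left side is non-negative. Under \eqref{ISOL} it is positive, because some $p_j$ is non-zero.
\end{proof}

\begin{theorem}\label{TH-CURVED}
Let $X_1,\ldots,X_N$ be strata such that $\n_1(x_1),\ldots,\n_N(x_N)$ are aligned for every $x\in\prod X_i$. The vector $e$ may depend on $x$. If each $\mu_i$ is stratified over $X_i$, then \eqref{MKP} has a unique solution. If moreover $\mu_i(X_i)=1$ for all $i$, then for each $k$ the solution is concentrated on finitely many graphs over $x_k$.
\end{theorem}

\begin{proof}
We check the three conditions of Theorem \ref{TH-CRIT}.

\emph{Condition 1.} By separation, it suffices to show that $0$ is not in the convex hull of the compact set $\bigcup_i\n_i(X_i)$. Otherwise $a_1+\cdots+a_N=0$, where $a_i$ is a non-negative combination of values of $\n_i$ and, say, the coefficients of $a_1$ are not all zero. Normals of different strata have positive inner products. Hence $\ip{a_1}{\n_2}>0$ on $X_2$, so $a_1\neq0$, and $\ip{a_1}{a_j}\geq0$ for $j\geq2$. Then $0=\ip{a_1}{\sum_ja_j}\geq|a_1|^2>0$, which is absurd.

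\emph{Condition 2.} Otherwise there are an index $k$ and $k$-partners $x^m,\,x^m+p^m\in\cS_0$ with steps $t_m\to0$. By \eqref{MONO}, $|p^m_j|\leq|t_m|$. Along a subsequence, $x^m\to x\in\prod X_i$ and $p^m/t_m\to p$. The tuple $p$ is monotone, $p_k=0$ and $s(p)=\n_k(x_k)$. Since $M_j$ is a $C^1$ graph near $x_j$, we have $\ip{p^m_j}{\n_j(x_j)}=o(|t_m|)$, so $p_j\perp\n_j(x_j)$. Take the weights that Lemma \ref{L-EXCESS} provides at $x$. Then $q=w_kp$ is a test tuple, and $\cE(q)=\sum|q_j|^2-|s(q)|^2\leq0$ by \eqref{MONO}. This contradicts that lemma.

\emph{Condition 3.} This follows from Lemmas \ref{L-SUMMIT} and \ref{L-EXCESS}.

If $\mu_i(X_i)=1$ for all $i$, the solution is concentrated on $\cS_0$. The map $s$ sends the points of $\cS_0$ with a given $k$-th entry injectively to $\delta$-separated points of a segment of bounded length. Their number is therefore bounded. By the Lusin--Novikov theorem, $\cS_0$ is a finite union of Borel graphs.
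\end{proof}

\begin{remark}
If the $X_i$ are connected, it is enough to assume that $\Lambda(\n_1(x_1),\ldots,\n_N(x_N))>N-1$ everywhere. Indeed, at each $x$ there are then signs $\epsilon_i(x)$ such that the vectors $\epsilon_i(x)\n_i(x_i)$ are aligned. For $i\neq j$, the function $\ip{\n_i(x_i)}{\n_j(x_j)}$ never vanishes, so its sign $\epsilon_i(x)\epsilon_j(x)$ is constant. Hence one choice of orientations works for all $x$. For $N=2$ we have $\Lambda=1+|\ip{\n_1}{\n_2}|$, so non-orthogonality suffices for connected curved strata.
\end{remark}

\begin{example}
For disconnected strata the orientations matter. In $\R^2=\mathbb C$, let $X_1=\{r\omega:1\leq r\leq2,\ \omega^3=1\}$ and $X_2=-X_1$, both with normalized length. No normal of $X_1$ is orthogonal to a normal of $X_2$. However, $\ip{x_1}{x_2}\leq\frac14(|x_1|^2+|x_2|^2)$ on $X_1\times X_2$, with equality when $x_2=e^{\pm i\pi/3}x_1$. Both rotations are therefore optimal.
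\end{example}

\section{Multi-marginal quadratic cost on tilted multi-layer spaces}\label{S4}

We now fix unit vectors $\n_1,\ldots,\n_N$. We say that $\mu_i$ is \emph{$\n_i$-layered} if it is stratified over a compact subset $X_i$ of a union of $K_i<\infty$ hyperplanes orthogonal to $\n_i$. The vectors are \emph{exceptional} if $N-1$ of them are parallel to one another and orthogonal to the remaining one. For flat layers the borderline value of \eqref{LAMBDA} can be included.

\begin{theorem}\label{TH-FLAT}
Assume that $\Lambda\geq N-1$ and that the vectors are not exceptional. If each $\mu_i$ is $\n_i$-layered, then \eqref{MKP} has a unique solution. If moreover $\mu_i(X_i)=1$ for all $i$, it is concentrated on at most $\prod_{j\neq k}K_j$ graphs over $x_k$.
\end{theorem}

\begin{proof}
Let $e$ attain the maximum in \eqref{LAMBDA}, and orient the normals so that $w_i:=\ip{e}{\n_i}=\cos\theta_i\geq0$. Then $\sum\sin^2\theta_i=N-\Lambda\leq1$. If some $w_j$ were $0$, all the others would equal $1$ and the vectors would be exceptional. So all $w_i$ are positive, and a multiple of $e$ satisfies condition 1 of Theorem \ref{TH-CRIT}. We claim that
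\begin{itemize}
\item[(a)] there is no summit;
\item[(b)] no $k$-partners $x,\,x+p\in\cS_0$ satisfy $p_j\perp\n_j$ for all $j$.
\end{itemize}
If either claim fails, some test tuple has $\cE(q)\leq0$. For (a) this is Lemma \ref{L-SUMMIT}. For (b), take $q=w_kp/t$, where $t$ is the step, and use \eqref{MONO}.

\emph{Case 1: $\Lambda>N-1$.} Lemma \ref{L-EXCESS} gives $\cE(q)>0$, a contradiction.

\emph{Case 2: $\Lambda=N-1$.} No $N-1$ of the normals are parallel. Indeed, if all but $\n_j$ were parallel to a unit vector $u$, then $\Lambda\geq N-1+\ip{u}{\n_j}^2$, and the vectors would be exceptional. This implies \eqref{ISOL}: if $y'\in\cS$ differed from $y\in\cS_0$ only in the $j$-th entry, then by \eqref{STEP} the non-zero vector $y'_j-y_j$ would be parallel to every $\n_i$ with $i\neq j$.

Consequently $\cE(q)<0$. For (a) this is again Lemma \ref{L-SUMMIT}. For (b), identity \eqref{SWAP} gives $\ip{p_j}{s(p)}-|p_j|^2\geq g(x+\one_jp)>0$ whenever $p_j\neq0$, so $\sum|p_j|^2<|s(p)|^2$. But Lemma \ref{L-EXCESS} gives $\cE(q)\geq0$, a contradiction.

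This proves (a) and (b). By (b), two partners in $\cS_0$ occupy different layers of some $X_j$. Since $|t|\geq|p_j|$, their step is at least the distance between these layers in absolute value. Theorem \ref{TH-CRIT} now gives uniqueness. Claim (b) also says that a point of $\cS_0$ is determined by $x_k$ and by the layers of its other entries, which bounds the number of graphs.
\end{proof}

\begin{remark}
We compare this with \cite[Theorem 4.1]{AM}.
\begin{enumerate}
\item If all the normals are equal, $1+\sum_{j\neq k}(K_j-1)$ graphs suffice. Order the points of $\cS_0$ over a given $x_k$ by $\ip{s(x)}{\n_k}$. By \eqref{MONO} every height $\ip{x_j}{\n_k}$ is non-decreasing along this list, and at least one increases at each step. So, for our marginals, the bound $KL$ of \cite{AM} improves to $K+L-1$.

\item In \cite{AM}, any one layer of each marginal other than the first may carry an arbitrary measure. If $\Lambda>N-1$, we can allow this on the layer $L_j$ of $X_j$ where $\ip{\cdot}{\n_j}$ is smallest, for $j\geq2$, with the orientation chosen above. Add $L_j$ to $D_j$, choose $x$ as in the proof of Theorem \ref{TH-CRIT}, and let $J=\{j\geq2:x_j\in L_j\}$. For $j\notin J$, the point $x$ still has a $j$-partner with negative step. Repeat the proof of Lemma \ref{L-SUMMIT}, minimizing over $j\notin J$ and taking $r_j=0$ for $j\in J$. It gives $\cE(q)\leq2\sum_{j\in J}w_j\ip{q_j}{\n_j}$. This is at most $0$, because $\tau<0$ and $\ip{p_j}{\n_j}\geq0$ for $j\in J$. Lemma \ref{L-EXCESS} is contradicted as before.
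\end{enumerate}
\end{remark}

\subsection{Optimality of Theorem \ref{TH-FLAT}}

We first solve the uniqueness problem for marginals with one layer each, in any codimension.

\begin{definition}
Let $V_1,\ldots,V_N$ be non-zero linear subspaces of $\R^{n+1}$. A \emph{free move} is a non-zero $p\in\prod V_i$ whose support $I=\{i:p_i\neq0\}$ satisfies
\[
s(p)\perp V_k\quad\text{for }k\notin I,\qquad\ip{p_A}{p_{I\setminus A}}>0\quad\text{for }\emptyset\neq A\subsetneq I .
\]
\end{definition}

\begin{theorem}\label{TH-SUB}
Exactly one of the following holds.
\begin{enumerate}
\item Some index $k$ lies in the support of every free move. In this case, for all compactly supported $\mu_i$ with densities on $V_i$, the solution of \eqref{MKP} is unique and is concentrated on a graph over $x_k$.
\item For every $k$ there is a free move with $p_k=0$. In this case there are $\mu_i$ with densities in $C_c^\infty(V_i)$ for which \eqref{MKP} has more than one solution.
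\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Case 1.} Apply Lemma \ref{L-DUAL} with $C_i$ a large ball of $V_i$. All solutions are concentrated on the set $E$ of those $x\in\cS$ for which each $x_i$ is a relatively interior point of differentiability of $\varphi_i$. Suppose that $x\in E$ has a $k$-partner $x+p\in\cS$, and choose one whose support $I$ is minimal. By Lemma \ref{L-PAIR}, $p$ is monotone and $s(p)\perp V_i$ for $i\notin I$. If $\ip{p_A}{p_{I\setminus A}}=0$ for some $\emptyset\neq A\subsetneq I$, then $x+\one_Ap\in\cS$ by \eqref{SWAP}, against minimality. So $p$ is a free move with $p_k=0$, a contradiction. Hence $E$ is a graph over $x_k$, and Lemma \ref{L-PARTNER} gives uniqueness.

\emph{Case 2.} Let $\eta$ be optimal, with compact support in $\prod V_i$, and let $p$ be a free move with support $I$. We claim that the convolution $\eta*\frac12(\delta_0+\delta_{Rp})$ is optimal for large $R$.

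Take compact sets $C_i\subseteq V_i$ and potentials $\varphi_i$ for $\eta$, as in Lemma \ref{L-DUAL}. For large $R$ and $j\in I$, the sets $C_j$ and $C_j+Rp_j$ are disjoint. Extend $\varphi_j$ to their union by
\[
\varphi_j(y+Rp_j)=\varphi_j(y)+R\ip{s(p)}{y}+\tfrac12R^2\ip{s(p)}{p_j},\qquad y\in C_j .
\]
Every point of the enlarged product has the form $x+R\one_Ap$, with $x\in\prod C_i$ and $A\subseteq I$, and
\[
g(x+R\one_Ap)=g(x)+\tfrac12R^2\ip{p_A}{p_{I\setminus A}}+R\big(\ip{s(p)}{x_A}-\ip{p_A}{s(x)}\big).
\]
For $A=\emptyset$ this equals $g(x)$. For $A=I$ it also equals $g(x)$, because $s(p)\perp x_i$ for $i\notin I$. For all other $A$ it is positive once $R$ is large, uniformly in $x$. The claim follows from Lemma \ref{L-DUAL}.

Now start from an optimal $\eta$ whose marginals have densities in $C_c^\infty(V_i)$. Let $p^k$ be a free move with $p^k_k=0$. Applying the claim $N$ times, we find $R_k>0$ such that
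\[
\lambda=2^{-N}\,\eta*(\delta_0+\delta_{R_1p^1})*\cdots*(\delta_0+\delta_{R_Np^N})
\]
is optimal. Its marginals have densities in $C_c^\infty(V_i)$. Following the classical construction of switching components in tomography (see \cite{G}), set
\[
\sigma=2^{-N}\,\eta*(\delta_0-\delta_{R_1p^1})*\cdots*(\delta_0-\delta_{R_Np^N}).
\]
Then $|\sigma|\leq\lambda$, and the $k$-th marginal of $\sigma$ vanishes because $p^k_k=0$. Also $\sigma\neq0$, since its Fourier transform is a product of non-zero entire functions. So $\lambda+\sigma$ is a second plan with the same marginals, concentrated on the same contact set.
\end{proof}

\begin{proposition}\label{P-NON}
For $V_i=\n_i^\perp$, the second alternative of Theorem \ref{TH-SUB} holds in each of the following cases:
\begin{enumerate}
\item the vectors are exceptional;
\item $N=3$ and $\Lambda<2$;
\item $\Lambda<N-1$ and the products $\ip{\n_i}{\n_j}$, $i\neq j$, are all equal.
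\end{enumerate}
\end{proposition}

\begin{proof}
If $\n_1,\ldots,\n_{N-1}$ are parallel and orthogonal to $\n_N$, then $(0,\ldots,0,\n_1)$ and $(\n_N,\ldots,\n_N,0)$ are free moves. This settles the first case.

In the other cases let $\Gamma$ be the Gram matrix, so that $Q=(N-1)\mathrm{Id}-\Gamma$ is positive definite. Fix $k$, let $w$ be the $k$-th column of $Q^{-1}$, and put
\[
m=\frac1{N-1}\sum_iw_i\n_i,\qquad p_k=0,\qquad p_j=m-w_j\n_j\quad(j\neq k).
\]
Then $s(p)=w_k\n_k$, and $\ip{p_j}{\n_j}=-(Qw)_j/(N-1)=0$ for $j\neq k$. Hence $|p_j|^2=|m|^2-w_j^2$ for $j\neq k$, and
\[
\sum_{i\neq j}\ip{p_i}{p_j}=|s(p)|^2-\sum_j|p_j|^2=|w|^2-(N-1)|m|^2=\frac{w^TQw}{N-1}>0 .
\]
The products $\ip{p_i}{p_j}$ with $i,j,k$ distinct are all equal. In the second case there is only one of them, and in the third case this follows by symmetry. So they are all positive, and $p$ is a free move.
\end{proof}

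Exceptional vectors have $\Lambda=N-1$, and after orientation they make the angle $\pi/4$ with a common vector when $N=2$. For general $N$, a slight rotation of their common direction gives acute angles with $\sum\sin^2\theta_i$ arbitrarily close to $1$. So for no $N$ and $n$ can the constant $1$ in \eqref{ALIGN} be increased. For three marginals we now have a complete answer.

\begin{theorem}\label{TH-THREE}
Let $\n_1,\n_2,\n_3\in\R^{n+1}$ be unit vectors, and put $a=\ip{\n_2}{\n_3}$, $b=\ip{\n_1}{\n_3}$ and $c=\ip{\n_1}{\n_2}$. The following are equivalent.
\begin{enumerate}
\item \eqref{MKP} has a unique solution whenever each $\mu_i$ is $\n_i$-layered.
\item \eqref{MKP} has a unique solution whenever each $\mu_i$ has a density in $C_c^\infty(\n_i^\perp)$.
\item $\Delta:=a^2+b^2+c^2+2abc\geq1$, and the vectors are not exceptional.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\det(2\,\mathrm{Id}-\Gamma)=1-\Delta$. The eigenvalues of $\Gamma$ are non-negative with sum $3$, so the two smaller ones are less than $2$. Hence $\Delta-1$ has the sign of $\Lambda-2$. Thus 3 implies 1 by Theorem \ref{TH-FLAT}. Clearly 1 implies 2, and 2 implies 3 by Proposition \ref{P-NON}.
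\end{proof}

\begin{remark}
Let $\alpha,\beta,\gamma\in[0,\pi/2]$ be the dihedral angles, with cosines $|a|,|b|,|c|$. Then $\Delta':=a^2+b^2+c^2+2|abc|$ satisfies
\[
\Delta'-1=\big(\cos\gamma+\cos(\alpha+\beta)\big)\big(\cos\gamma+\cos(\alpha-\beta)\big),
\]
which has the sign of $\pi-\alpha-\beta-\gamma$. If $abc\geq0$ then $\Delta=\Delta'$. If $abc<0$ then $\Delta<\Delta'=1-\det\Gamma\leq1$. So condition 3 holds when $\alpha+\beta+\gamma<\pi$ and fails when $\alpha+\beta+\gamma>\pi$. For coplanar normals $\Delta=1+4abc$, which gives the statement on triangles in the introduction. The expression $\Delta'$ also occurs in the compatibility criterion for three pure quantum states of Caves, Fuchs and Schack \cite{CFS}.
\end{remark}

\section{Applications}\label{S5}

Fix weights $\omega_i>0$ with sum $1$. A \emph{barycenter} of $\mu_1,\ldots,\mu_N$ is a minimizer of $\rho\mapsto\sum_i\omega_iW_2^2(\rho,\mu_i)$.

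\begin{corollary}\label{C-BARY}
The uniqueness and non-uniqueness statements of Theorems \ref{TH-CURVED}, \ref{TH-FLAT}, \ref{TH-SUB} and \ref{TH-THREE} hold for barycenters, with conditions that do not depend on the weights.
\end{corollary}

\begin{proof}
We use the correspondence of \cite{AC}. By the gluing lemma, barycenters are the laws of $z$ under those joint laws of $(x_1,\ldots,x_N,z)$, with $x_i\sim\mu_i$, that minimize the expectation of
\[
\sum_i\omega_i|x_i-z|^2=\sum_i\omega_i|x_i|^2-\Big|\sum_i\omega_ix_i\Big|^2+\Big|z-\sum_i\omega_ix_i\Big|^2 .
\]
So they are the measures $s\#\lambda$, where $\lambda$ solves \eqref{MKP} for the marginals $(\omega_i\,\mathrm{id})\#\mu_i$. This correspondence is one-to-one, because $s$ is injective on $\cS$. Finally, dilations do not change normals or linear subspaces.
\end{proof}

The same correspondence applies to the two results below. In both we use the fact that optimality is preserved by the injective map
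\begin{equation}\label{SPLIT}
(x_1,\ldots,x_N)\mapsto(x_1,\ldots,x_{N-1},x_N/2,x_N/2).
\end{equation}
Indeed, $|y+u+v|^2\leq\frac12|y+2u|^2+\frac12|y+2v|^2$, so $\frac12\varphi_N(2\,\cdot)$ serves as a potential for both new variables. An example of non-uniqueness with $N$ marginals thus gives one with $N+1$.

Let $\theta_*(N,n)$ be the supremum of the angles $\theta$ with the following property: \eqref{MKP} has a unique solution for all stratified marginals whose normal fields stay within the angle $\theta$ of one fixed unit vector.

\begin{corollary}
If $N\leq n+1$, then $\sin\theta_*=1/\sqrt N$. If $N>n+1$, then
\[
\frac1{3\sqrt{n+1}}\leq\sin\theta_*\leq\frac1{\sqrt{n+1}} .
\]
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem \ref{TH-CURVED}. For $N\leq n+1$ and $\kappa\in[0,1)$, take $N$ unit vectors with all inner products equal to $\kappa$. Then $\Lambda=1+(N-1)\kappa$, and each vector makes with their sum an angle $\theta$ such that $\cos^2\theta=\Lambda/N$. Proposition \ref{P-NON} gives non-uniqueness for $\kappa=0$ if $N=2$, and for all $\kappa<\frac{N-2}{N-1}$ if $N\geq3$. Hence $\sin^2\theta_*\leq1/N$. For $N>n+1$, apply \eqref{SPLIT} repeatedly to the examples with $n+1$ marginals.
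\end{proof}

The normals of a closed hypersurface take every direction, so Theorem \ref{TH-CURVED} does not apply to it. For two surface densities, strict convexity nevertheless gives uniqueness \cite{GM}; see also \cite[Corollary 6.2]{AM}. This is special to two marginals.

\begin{theorem}\label{TH-CONVEX}
For all $N\geq3$ and $n\geq1$ there are smooth, uniformly convex bodies $\Omega_1,\ldots,\Omega_N\subseteq\R^{n+1}$, and probability measures $\mu_i$ with smooth non-negative densities on $\partial\Omega_i$, for which \eqref{MKP} has more than one solution.
\end{theorem}

\begin{proof}
By \eqref{SPLIT} we may assume that $N=3$. We begin in the plane, with an addition formula of the kind familiar from the theory of algebraic webs.

\emph{Step 1: a two-dimensional contact set.} For $z\in\R^2$ let $P_z(t)=t^3-z_1t^2+z_2t-1$. At $z^0=(-\frac32,-\frac32)$ its roots are $1,-2,-\frac12$. They extend to smooth roots $t_1,t_2,t_3$ on a small closed disc $U$ centered at $z^0$. Define
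\[
\gamma(t)=\Big(t+\log|t|,\ \frac1t-\log|t|\Big),\qquad T_j=\gamma\circ t_j .
\]
Since $t_1t_2t_3=1$, $\sum t_j=z_1$ and $\sum1/t_j=z_2$, we have $T_1(z)+T_2(z)+T_3(z)=z$. Moreover,
\[
\gamma'(t)=\frac{1+t}{t^2}(t,-1),\qquad\nabla t_j=\frac{t_j\,(t_j,-1)}{P_z'(t_j)},\qquad DT_j=\frac{1+t_j}{t_jP'_z(t_j)}\,(t_j,-1)\otimes(t_j,-1).
\]
At $z^0$ the three scalar coefficients in $DT_j$ equal $\frac49,\frac19,\frac49$. After shrinking $U$, we can therefore write $T_j=\nabla v_j$, with $v_j$ convex on $U$ and $\sum v_j(z)=\frac12|z|^2$.

Choose a smaller closed concentric disc $U'$ with $T_1(U')+T_2(U')+T_3(U')\subseteq U$. On the arc $C_j=T_j(U')$ set
\[
\varphi_j(y)=\max_{z\in U}\big(\ip yz-v_j(z)\big).
\]
Testing with $z=s(x)$ shows that $g(x)\geq0$ on $\prod C_j$. By convexity, $\varphi_j(T_j(z))=\ip{T_j(z)}z-v_j(z)$, so $g$ vanishes on the image of $U'$ under $T=(T_1,T_2,T_3)$. Hence $T\#\rho$ is optimal for every probability measure $\rho$ on $U'$.

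\emph{Step 2: two plans with the same marginals.} The functions $u_j=\log|t_j|$ have sum $0$, and $(u_1,u_2)$ is a smooth coordinate system on $U'$. In these coordinates take $0\neq\chi\in C_c^\infty(\operatorname{int}U')$, and let $\psi=\partial_1\partial_2(\partial_1-\partial_2)\chi$. Then $\psi\neq0$, and $\psi$ has zero integral along every line $\{u_j=\mathrm{const}\}$, for $j=1,2,3$. Let $\rho_0\in C_c^\infty(\operatorname{int}U')$ be a probability density that is positive on the support of $\chi$. For small $\varepsilon>0$, the plans $T\#\big((\rho_0\pm\varepsilon\psi)\,du_1du_2\big)$ are distinct and optimal. As $T_j$ depends only on $u_j$, they have the same marginals, which have smooth densities supported inside the arcs.

\emph{Step 3: the convex bodies.} The vector $(1,t)$ is normal to $\gamma$, and $\ip{\gamma''(t)}{(1,t)}=(1+t)/t^2$. So the curvature vectors at the points $T_j(z^0)$ are positive multiples of $(1,1)$, $(-1,2)$ and $(1,-\frac12)$. Each has a positive inner product with $(1,1)$. Take orthonormal coordinates $(h,r)$ with the $r$-axis along $-(1,1)$. If $U'$ was chosen small, each $C_j$ is a graph $r=f_j(h)$ with $f_j''<0$.

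Translating the marginals separately does not affect optimality. So we may add a large constant to $f_j$, and assume that $f_j>0$ and $(f_j^2)''=2f_j'^2+2f_jf_j''<0$. Extend $f_j^2$ to a smooth function $F_j$ on $\R$ with $\sup F_j''<0$. Then
\[
\Omega_j=\{(h,y)\in\R\times\R^n\ :\ |y|^2\leq F_j(h)\}
\]
is a smooth, uniformly convex body.

Lift the two plans by $(h_j,r_j)_j\mapsto(h_j,r_j\xi)_j$, where $\xi$ is independent and uniform on the unit sphere of $\R^n$. The lifts are distinct and have the same marginals, with smooth densities on $\partial\Omega_j$. Since $|\sum y_j|\leq\sum|y_j|$, the potentials $\varphi_j(h,|y|)$ are admissible on the rotated arcs. Equality holds on both lifts, so both are optimal.
\end{proof}

\section{Appendix}\label{S6}

\subsection{Existence of partners}

\begin{proof}[Proof of Lemma \ref{L-PARTNER}]
The measures $\sigma^+$ and $\sigma^-$ are mutually singular and have the same marginals. By inner regularity they are carried by disjoint sets $E^+,E^-\subseteq E$, each a countable union of compact sets. The projections of $E^+$ and $E^-$ on the $k$-th factor are Borel, and each carries the common $k$-th marginal. So $\sigma^\pm$-almost every $x$ lies in $E^\pm$ and shares its $k$-th entry with a point of $E^\mp$. That point differs from $x$.
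\end{proof}

\subsection{The excess of a test tuple}

\begin{lemma}\label{L-EXCESS}
Let the unit vectors $\n_j\in\R^{n+1}$ make angles $\theta_j\in[0,\pi/2)$ with a unit vector $e$.
\begin{enumerate}
\item If $\sum\sin^2\theta_j\leq1$ and $w_j=\cos\theta_j$, then every test tuple has $\cE(q)\geq0$. The inequality is strict if $\sum\sin^2\theta_j<1$.
\item If $\max\sin^2\theta_j\leq\frac1{9(n+1)}$ and $w_j=1$, then every test tuple has $\cE(q)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_k=0$ and $s(q)=w_k\n_k$. In the first case put $W=\sum w_j^2=N-\sum\sin^2\theta_j$. Then $\ip{e}{\sum w_j\n_j}=W$, and the Cauchy--Schwarz inequality gives
\[
\cE(q)=\sum_{j\neq k}|q_j+w_j\n_j|^2-W\geq\frac1{N-1}\Big|\sum_{j=1}^Nw_j\n_j\Big|^2-W\geq W\Big(\frac W{N-1}-1\Big).
\]
This proves the first assertion.

In the second case, monotonicity gives $|q_A-q_{A^c}|\leq|s(q)|=1$ for all $A$. Hence $\sum_j|\ip{q_j}u|\leq|u|$ for every $u\in\R^{n+1}$. Averaging over a standard Gaussian vector $u$, we get $\sum_j|q_j|\leq\sqrt{\pi(n+1)/2}$. With $\theta=\max\theta_j$ we have $|\n_j-e\cos\theta|\leq\sin\theta$. Therefore
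\[
\sum_j\ip{q_j}{\n_j}\geq\cos\theta\,\ip{\n_k}e-\sin\theta\sum_j|q_j|\geq\frac{17}{18}-\frac13\sqrt{\frac\pi2}>\frac12 ,
\]
and $\cE(q)\geq2\sum_j\ip{q_j}{\n_j}-1>0$.
\end{proof}

\end{document}
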